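\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{notaz}[thm]{Notation}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gameN}{\mathcal{G}^N}
\newcommand{\monN}{\mathcal{M}^N}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\title{A Sharp Linear Deficit between the Shapley Value and the Shapley-Hodge Associated Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

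\begin{document}
\maketitle

\begin{abstract}
In a cooperative game with $n$ players, the Hodge decomposition of order $k$ shares the worth of the grand coalition among the coalitions of at most $k$ players. Order $1$ gives the Shapley value, and order $n$ gives a multiple of the Shapley-Hodge associated game. Neither has negative payoffs on a monotone game. We show that intermediate orders can be very far from this. The largest total of negative payoffs, over all orders and all monotone games of worth one, is $\big(\frac18-\frac3{14}\ln\frac43+o(1)\big)n$. It is attained asymptotically by the majority game, at an order $k\sim n/8$. The main step is an explicit limit of the sharing rule for $\sqrt{n\ln n}\ll k\le n/3$. This limit is governed by the distance from $n$ to the odd multiples of $k$; when $n$ is near an even multiple, we determine it only up to a scalar in $[-1,1]$. Finally, when $k/n$ has a limit in $(1/3,1/2)$, the largest total is $\frac12\log_2 n+O(1)$.
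\end{abstract}

\noindent{\small\textbf{\textit{MSC 2020:}} 91A12, 05C50, 60J10}

\section{Introduction}

The combinatorial Hodge decomposition turns a graph of coalitions into a sharing rule. Stern and Tettenhorst \cite{ST} proved that the hypercube, where players join one at a time, yields the Shapley value \cite{Shapley}. Mastropietro and Vaccarino \cite{MV} placed the hypercube in a family of graphs $G^1,\dots,G^n$, where in $G^k$ up to $k$ players may join at once. For every game $u$, a Poisson equation on $G^k$ gives a payoff $\Psi^k_u(S)$ to each coalition $S$ of at most $k$ players, and these payoffs add up to $u(N)$. They proved that $\Psi^n_u$ is a multiple of their Shapley-Hodge associated game, or SHoGa. For the orders in between, they established linearity, efficiency, symmetry and a null coalition property, but did not identify the rule.

At both ends of the family, a payoff is a nonnegative combination of marginal contributions, so that a monotone game is divided into nonnegative shares. In this paper we determine how far this description is from extending to all orders. We call the total of the negative payoffs the \emph{deficit} of a game, and we denote by $\Lambda(n,k)$ the largest deficit of a monotone game with $u(N)=1$. Our main result is
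\begin{equation}\label{eq:main}
\max_{1\le k\le n}\Lambda(n,k)=\Big(\frac18-\frac3{14}\ln\frac43+o(1)\Big)\,n ,
\end{equation}
where the constant is $0.06335\ldots$ To share one unit of worth, the rule may thus charge some coalitions a total proportional to the number of players, and pay it to the others. Every maximizing order satisfies $k/n\to1/8$, and the majority game is asymptotically extremal.

The dependence on $k$ is arithmetic. Suppose that $k\le n/3$, and that the distance from $n$ to the even multiples of $k$ is much larger than $\sqrt{n\ln n}$. We prove that $\Lambda(n,k)=n\,\ell(k/n)+o(k)$, for an explicit function $\ell$ which vanishes exactly when $n/k$ is an odd integer. If in addition $k=o(n)$, then $\Lambda(n,k)$ is, up to $o(k)$, the distance from $n$ to the nearest odd multiple of $k$. Even nonnegative additive games have a linear deficit when $n/k$ tends to a non-integer larger than $3$. By contrast, when $k/n$ has a limit in $(1/3,1/2)$, we find $\Lambda(n,k)=\frac12\log_2n+O(1)$.

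We work with the electrical current from $\emptyset$ to $N$. The description of efficient marginalist values by unit flows goes back to Weber \cite{Weber}; see \cite{ARS} for a recent account, and \cite{LG} for values obeying Kirchhoff's laws. Lim \cite{Lim1,Lim2} expressed Hodge allocations on general graphs as expected integrals along a random walk. Our Proposition~\ref{prop:formula} is the electrical form of that representation, and the other facts on currents in Section~\ref{sec:interlude} are classical \cite{DS,LP}. Negative values of Hodge components at proper coalitions were already observed in \cite{ST,Lim2}, whereas we study the final payoffs. To our knowledge, these works contain no estimate of the payoffs for $1<k<n$. The closest rule outside Hodge theory is the joint Shapley value of order $k$ \cite{HPR}. It has the four properties listed above and nonnegative weights, so the deficit is not forced by those properties.

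The cause of the deficit can be described informally. For $k\le n/3$, almost all edges of $G^k$ add nearly $k$ players. The current makes some number $m$ of such jumps from $\emptyset$, one across the middle of the lattice, and $m$ more to reach $N$. This accounts for $(2m+1)k$ players. The difference from $n$ is made up by going back and forth across the middle, a few players at a time, and each backward crossing gives a negative weight to a marginal contribution. Section~\ref{sec:limit} turns this picture into a limit theorem for the current, and Section~\ref{sec:deficit} derives the deficits and gives examples.

\section{The Hodge game maps}

\subsection{Preliminaries}

Let $N=\{1,\dots,n\}$, and let $\gameN$ be the space of games, that is, of functions $u\colon2^N\to\R$ with $u(\emptyset)=0$. A game is monotone if $u(S)\le u(T)$ whenever $S\subseteq T$, and additive if $u(S)=\sum_{i\in S}u(\{i\})$ for all $S$. We write $\monN$ for the set of monotone games with $u(N)=1$. The majority game $\maj\in\monN$ equals $1$ if $|S|>n/2$ and $0$ otherwise. The average of $u$ over the coalitions of size $a$ is denoted by $\bar u_a$.

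The graph $G^k$ has vertex set $2^N$, and an edge $(T,T\cup S)$ for all disjoint $T,S$ with $1\le|S|\le k$. Let $L^k$ be its Laplacian, and let $L_S$ be the Laplacian of the subgraph formed by the edges with a given $S$. Thus
\[
\langle L_Su,v\rangle=\sum_{T\subseteq N\setminus S}\big(u(T\cup S)-u(T)\big)\big(v(T\cup S)-v(T)\big),
\qquad L^k=\sum_{1\le|S|\le k}L_S .
\]

\begin{thm}[\cite{MV}; \cite{ST} for $k=1$]\label{thm:known}
For $u\in\gameN$ and $1\le|S|\le k$, the Poisson equation $L^kv=L_Su$ has a unique solution $v=u^k_S$ in $\gameN$, and $\sum_Su_S^k=u$. The number $u^1_{\{i\}}(N)$ is the Shapley value of player $i$. Moreover $u^n_S(N)=2^{1-n}\chi_u(S)$, where $\chi_u(S)=\frac12\big(u(N)-u(N\setminus S)+u(S)\big)$ is the SHoGa of $u$.
\end{thm}

We put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. In asymptotic statements, $k$ depends on $n$, and $n$ tends to infinity, possibly along a subsequence.

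\subsection{The main definition: deficit}

\begin{defin}
The Hodge game map of order $k$ sends $u$ to the game $\Psi_u^k$, where $\Psi^k_u(S)=u^k_S(N)$ for $1\le|S|\le k$ and $\Psi^k_u(S)=0$ otherwise. The deficit of $u$ and the worst deficit of order $k$ are
\[
D^k(u)=\sum_{S\subseteq N}\Psi_u^k(S)^-,\qquad \Lambda(n,k)=\max_{u\in\monN}D^k(u).
\]
\end{defin}

By Theorem~\ref{thm:known}, $\Lambda(n,1)=\Lambda(n,n)=0$. For $u\in\monN$ we have $\sum_S|\Psi^k_u(S)|=1+2D^k(u)$, and every nonnegative division of $u(N)$ among coalitions is at $\ell^1$-distance at least $2D^k(u)$ from $\Psi_u^k$.

\subsection{Interlude: currents on the level network}\label{sec:interlude}

\begin{defin}
The level network has vertices $0,\dots,n$, called levels. For $0<b-a\le k$ it has an edge $(a,b)$, with lower end $a$, upper end $b$, length $b-a$ and conductance
\[
c(a,b)=c(b,a)=\frac{n!}{a!\,(b-a)!\,(n-b)!}.
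\]
A flow is an antisymmetric function $J$ on pairs of adjacent levels. Its norm is $\|J\|=\sum_{a<b}|J(a,b)|$, and its net outflow at $a$ is $\sum_bJ(a,b)$. It is a gradient with potential $h$ if $J(a,b)=c(a,b)\big(h(b)-h(a)\big)$.
\end{defin}

The conductance counts the edges of $G^k$ between coalitions of sizes $a$ and $b$. Since the network is connected, any net outflows with sum zero are realized by exactly one gradient. The \emph{unit current} $I_{x,y}$ is the gradient with net outflow $\one[a=x]-\one[a=y]$ at $a$. We abbreviate $I=I_{0,n}$.

\begin{lem}\label{lem:basic}
Let $J=I_{x,y}$ have potential $h$.
\begin{itemize}
\item[(a)] For each $\lambda\in\R$, the sum of $|J(a,b)|$ over the pairs with $h(a)\le\lambda<h(b)$ is at most $1$.
\item[(b)] At each level $a$, both $\sum_bJ(a,b)^+$ and $\sum_bJ(a,b)^-$ are at most $1$. Moreover $\|J\|\le n$.
\item[(c)] If a walk $\Gamma$ joins the two ends of an edge $e$, or joins $x$ to $y$, then $|J(e)|\le\sum_{e'\in\Gamma}c(e)/c(e')$.
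\end{itemize}
\end{lem}
\begin{proof}
The sum in (a) is the net outflow of the set $\{h\le\lambda\}$. Taking $\lambda=h(a)$ bounds $\sum_bJ(a,b)^+$, and the same argument applies to $-J=I_{y,x}$. The norm equals $\sum_a\sum_bJ(a,b)^+$, to which a level of maximal potential contributes nothing. This proves (b). By (b), the potential changes by at most $1/c(e')$ along any edge $e'$. By the maximum principle, all its values lie between $h(x)$ and $h(y)$. These two facts give (c).
\end{proof}

For $k\ge2$, we shall apply (c) to parts of the \emph{zigzag} walk
\[
0,\ k,\ 1,\ k+1,\ 2,\ k+2,\ \dots,\ n-k,\ n .
\]
For $0\le a,b\le n-k$, it joins $a$ to $b+k$ by at most $2n$ edges of the forms $(t,t+k)$ and $(t,t+k-1)$, with $t$ between $a$ and $b$.

\begin{prop}\label{prop:formula}
Let $1\le s=|S|\le k$, and let $f_S(a)$ be the average of $u(T\cup S)-u(T)$ over the sets $T\subseteq N\setminus S$ of size $a$. Then
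\[
\Psi^k_u(S)=\binom ns^{-1}\sum_{a=0}^{n-s}I(a,a+s)\,f_S(a).
\]
\end{prop}
\begin{proof}
Let $h$ be a potential of $I$, and set $\tilde h(T)=h(|T|)$. A coalition of size $a$ has $c(a,b)/\binom na$ neighbours of size $b$. Hence $L^k\tilde h$ equals $1$ at $N$, $-1$ at $\emptyset$, and $0$ elsewhere. Therefore
\[
u^k_S(N)=\langle u_S^k,L^k\tilde h\rangle=\langle L_Su,\tilde h\rangle
=\sum_a\binom{n-s}a\big(h(a+s)-h(a)\big)f_S(a).
\]
It remains to use $c(a,a+s)=\binom ns\binom{n-s}a$.
\end{proof}

\begin{cor}\label{cor:upper}
For all $n$ and $k$, we have $\Lambda(n,k)\le\sum_{a<b}I(a,b)^-$ and $\Lambda(n,k)\le k-1$.
\end{cor}
\begin{proof}
For $u\in\monN$, the numbers $f_S(a)$ are nonnegative, and their average over $|S|=s$ is $\bar u_{a+s}-\bar u_a$. The increments $\bar u_t-\bar u_{t-1}$ are nonnegative and add up to $1$. Thus
\[
D^k(u)\le\sum_{a<b}I(a,b)^-(\bar u_b-\bar u_a)\le\max_{1\le t\le n}\sum_{a<t\le b}I(a,b)^- .
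\]
The currents $I(a,b)$ with $a<t\le b$ add up to $1$. Their lower ends occupy at most $k$ levels, so their positive parts add up to at most $k$ by Lemma~\ref{lem:basic}(b).
\end{proof}

Let $(X_t)$ be the random walk with $X_0=0$ and transition probabilities proportional to the conductances. From level $a$, it goes up by $s$ with weight $\binom{n-a}s$ and down by $s$ with weight $\binom as$, for $1\le s\le k$. Define the flows
\[
K_t(a,b)=\sum_{i<t}\big(\PP(X_i=a,X_{i+1}=b)-\PP(X_i=b,X_{i+1}=a)\big)
\]
and $K_t^\dagger(a,b)=K_t(n-b,n-a)$. Both have norm at most $t$.

\begin{lem}\label{lem:walk}
For every $t\ge0$, we have $I=K_t+K_t^\dagger+\E\,I_{X_t,\,n-X_t}$.
\end{lem}
\begin{proof}
The flow $K_t$ has potential $-\sum_{i<t}\PP(X_i=a)/\sum_bc(a,b)$, and net outflow $\one[a=0]-\PP(X_t=a)$. Hence $K_t^\dagger$ is a gradient with net outflow $\PP(n-X_t=a)-\one[a=n]$. Both sides of the identity are therefore gradients with the same net outflows.
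\end{proof}

\section{The limit of the Poisson equation}\label{sec:limit}

\subsection{The limiting current}

Throughout this section we assume
\begin{equation}\label{H1}
k\le n/3,\qquad k/\sqrt{n\ln n}\to\infty. \tag{H1}
\end{equation}

\begin{notaz}
Set
\[
m=\Big\lfloor\frac n{2k}\Big\rfloor,\quad r=n-(2m+1)k,\quad A=\frac{n-k-|r|}2,\quad B=\frac{n-k+|r|}2 .
\]
Then $|r|\le k$ is the distance from $n$ to the nearest odd multiple of $k$, and $k-|r|$ is its distance to the nearest even multiple. The numbers $A,B$ are integers, with $mk=A$ if $r\ge0$ and $mk=B$ if $r\le0$. Since also $|r|\le n-3k$,
\begin{equation}\label{eq:AB}
n/4\le\max(k,\,n/2-k)\le A\le B\le n/2 .
\end{equation}
Finally, put $p_a=k/(n-k-a)$ and $q_a=k/a$. For $A<a<B$, both are less than $1$ and lie in $[k/n,4k/n]$.
\end{notaz}

For $p,q\in[0,1)$ and $j\ge0$, define
\[
g_j(p,q)=(1-p)(1-q)\sum_{i=0}^jp^iq^{j-i},\qquad \varphi_j=g_j-g_{j-1},\qquad g_{-1}=0 .
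\]
The sequence $(g_j)$ is the law of a sum of two independent geometric variables. Consequently,
\begin{equation}\label{eq:phi}
|\varphi_j|\le1,\qquad \sum_j|\varphi_j|\le2,\qquad\sum_j\varphi_j=0,\qquad\sum_jj\varphi_j=-1 .
\end{equation}

\begin{defin}
The limiting current is the flow $\widehat I$ given by
\[
\widehat I(a,a+k-j)=\varphi_j(p_a,q_a)\qquad(A<a<B,\ 0\le j<k),
\]
and equal to zero on all other edges.
\end{defin}

\begin{thm}\label{thm:limit}
Under \eqref{H1}, there are numbers $\sigma=\sigma(n)\in[-1,1]$ such that $\|I-\sigma\widehat I\|=o(k)$. One can take $\sigma=\sgn r$ if, in addition,
\begin{equation}\label{H2}
(k-|r|)/\sqrt{n\ln n}\to\infty. \tag{H2}
\end{equation}
\end{thm}

By Proposition~\ref{prop:formula}, under \eqref{H1} and \eqref{H2} this determines $\Psi_u^k$ up to $o(k)$ in $\ell^1$, uniformly over all games with values in $[0,1]$. The proof takes the next two subsections.

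\subsection{Reduction to the central edges}

Let $\delta=10\,m\ln n$. Then $\delta\le5n\ln n/k=o(\sqrt{n\ln n})$.

\begin{lem}\label{lem:climb}
For large $n$, we have $mk-\delta\le X_m\le mk$ with probability at least $1-1/n$.
\end{lem}
\begin{proof}
Before time $m$, the walk is at levels $a\le(m-1)k\le n/2-k$. At such a level, for $1\le s\le k$,
\[
\binom{n-a}{s-1}\le\frac23\binom{n-a}s,\qquad
\binom as\le\Big(\frac a{n-a}\Big)^s\binom{n-a}s\le e^{-2ks/n}\binom{n-a}s .
\]
So an upward step of length $k-j$ has probability at most $(2/3)^j$. A downward step of that length has probability at most $(2/3)^je^{-2k(k-j)/n}\le\max\{(2/3)^{k/2},e^{-k^2/n}\}$. By \eqref{H1}, each of the first $m$ steps goes up by at least $k-10\ln n$, except with probability at most $n^{-2}$.
\end{proof}

Choose integers $\eta=\eta(n)$ with $\eta/\sqrt{n\ln n}\to\infty$ and $\eta=o(k)$. Under \eqref{H2}, require also $\eta=o(k-|r|)$. Fix a level $x\in[mk-\delta,mk]$, and put
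\[
x'=n-k-x,\qquad J=I_{x,\,n-x}=I_{x,\,x'+k}.
\]
One of $x,x'$ is within $\delta$ of $A$, and the other is within $\delta$ of $B$. All estimates below are uniform in $x$. Every edge can be written as $(a,b+k)$ with $a-k<b\le a$. We call it \emph{central} if
\[
A-\eta\le b\le a\le B+\eta .
\]

\begin{lem}\label{lem:central}
The sum of $|J(e)|$ over the edges $e$ that are not central is $o(1/n)$.
\end{lem}
\begin{proof}
Let $c_0=n!/(A!\,k!\,B!)$, and let $e=(a,b+k)$ be a non-central edge of length $s$. Denote by $y\ge y'$ the two numbers $a$ and $n-k-b$. Then $y+y'+s=n$, $c(e)=n!/(y!\,y'!\,s!)$ and $y>B+\eta$. We have $\ln(t!/t_0!)\ge(t-t_0)\ln t_0$ for all integers $t\ge0$ and $t_0\ge1$. Also,
\[
\ln\frac{y!}{B!}=(y-B)\ln B+\sum_{i=1}^{y-B}\ln\Big(1+\frac iB\Big)\ge(y-B)\ln B+\frac{\eta^2}{2n}.
\]
Since $y'-A=(k-s)-(y-B)$ and $k\le A\le B$, it follows that
\[
\ln\frac{c_0}{c(e)}\ge(y-B)\ln\frac BA+(k-s)\ln\frac Ak+\frac{\eta^2}{2n}\ge\frac{\eta^2}{2n}.
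\]

The zigzag from $x$ to $x'+k$ uses edges $(t,t+k)$ and $(t,t+k-1)$ with $A-\delta\le t\le B+\delta$. For $A\le t\le B$, we have $c(t,t+k)=\binom nk\binom{n-k}t\ge c_0$. Each further unit step of $t$ outwards divides this by at most $(B+\delta)/(A-\delta)=1+O(k/n)$, and $\delta k/n=O(\ln n)$. Furthermore, $c(t,t+k-1)\ge c(t,t+k)/n$. All these edges thus have conductance at least $c_0n^{-O(1)}$. Lemma~\ref{lem:basic}(c) gives $|J(e)|\le n^{O(1)}e^{-\eta^2/2n}$, which decays faster than any power of $n$.
\end{proof}

For an integer $t$, define the \emph{flux}
\[
F(t)=-\sum_{b\le t<a}J(a,b+k),
\]
where the sum runs over central edges.

\begin{lem}\label{lem:flux}
On the range $A+\eta<t<B-\eta$, the flux varies by $o(1)$. Under \eqref{H2}, it equals $\sgn r+o(1)$ there.
\end{lem}
\begin{proof}
With sums over central edges,
\[
F(t)-F(t-1)=\sum_{b\le t}J(t,b+k)-\sum_{a\ge t}J(a,t+k).
\]
Suppose that $B+\eta-k<t<A-\eta+k$. Then $t$ is not the upper end of a central edge, and $t+k$ is not the lower end of one. Also $t\ne x'+k$ and $t+k\ne x$. By Lemma~\ref{lem:central}, the right side is the sum of the net outflows at $t$ and $t+k$, up to $o(1/n)$. Hence
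\begin{equation}\label{eq:fluxstep}
F(t)-F(t-1)=\one[t=x]-\one[t=x']+o(1/n).
\end{equation}
As $B-A\le k$, this applies on $(A+\eta,B-\eta)$, which contains neither $x$ nor $x'$. The first claim follows.

Under \eqref{H2} we have $B-A<k-2\eta$ for large $n$, so \eqref{eq:fluxstep} applies on all of $[A-\eta,B+\eta]$. Since $F(A-\eta-1)=0$, we get $F(t)=\one[x\le t]-\one[x'\le t]+o(1)$. To conclude, recall that $x$ is within $\delta$ of $A$ if $r>0$, and of $B$ if $r<0$.
\end{proof}

\subsection{The local solution}

For $0<\eps<1$, let $W_\eps$ be the set of integers in $[A+\eps k,B-\eps k]$, which may be empty. For $a\in W_\eps$, \eqref{eq:AB} gives
\begin{equation}\label{eq:theta}
p_a,q_a\le\theta:=\frac k{A+\eps k}\le\min\Big\{\frac1{1+\eps},\frac{4k}n\Big\}.
\end{equation}
In the next two lemmas, $\eps\in(0,1/3)$ is fixed.

\begin{lem}\label{lem:decay}
Consider the central edges $(a,b+k)$ for which $\{b,\dots,a\}$ meets $W_{2\eps}$, and put $j=a-b$. If $1\le j\le\eps k$, then $|J(a,b+k)|\le2j\theta^{j-1}$. The sum of $|J(a,b+k)|$ over those with $j>\eps k$ is $o(1)$.
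\end{lem}
\begin{proof}
The zigzag from $a$ to $b+k$ consists of $2j-1$ edges, namely $(t,t+k-1)$ for $b<t\le a$ and $(t,t+k)$ for $b<t<a$. Cancelling factorials gives
\[
\frac{c(a,b+k)}{c(t,t+k-1)}\le\prod_{i=b}^{t-2}p_i\prod_{i=t+1}^aq_i,\qquad
\frac{c(a,b+k)}{c(t,t+k)}\le\prod_{i=b}^{t-1}p_i\prod_{i=t+1}^aq_i .
\]
If $j\le\eps k$, all indices lie in $W_\eps$, and Lemma~\ref{lem:basic}(c) gives the first claim. If $j>\eps k$, at least $\eps k-2$ indices in each bound lie in $W_\eps$. There are at most $k$ other factors, each at most $k/(k-\eta)=1+o(1)$. So $|J(a,b+k)|\le2k(1+\eps)^{2-\eps k}e^{o(k)}$, and there are at most $n^2$ edges.
\end{proof}

\begin{lem}\label{lem:local}
Uniformly for $a\in W_{3\eps}$, we have $|F(a)|\le1+o(1)$ and
\[
\sum_{0\le j<k}\big|J(a,a+k-j)-F(a)\,\varphi_j(p_a,q_a)\big|=o(1).
\]
\end{lem}
\begin{proof}
It suffices to show that every sequence of choices $(n,x,a)$ with $n\to\infty$ has a subsequence along which both claims hold. Since $|J|\le1$, a diagonal argument lets us assume that
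\[
p_a\to p,\qquad q_a\to q,\qquad J(a+i,\,a+l+k)\to J_{i,l}\quad\text{for all integers }l\le i .
\]
Here $p,q<1$, and they are either both zero or both positive.

For fixed $i,l$ and large $n$, the levels $a+i$ and $a+l+k$ differ from $x$ and $x'+k$. As in Lemma~\ref{lem:flux}, the first is the lower end of all its central edges, and the second is the upper end of all its central edges. Lemmas~\ref{lem:central} and~\ref{lem:decay} allow us to pass to the limit by dominated convergence. We obtain
\begin{equation}\label{eq:cons}
\sum_{l:\,l\le i}J_{i,l}=0,\qquad\sum_{i:\,i\ge l}J_{i,l}=0,\qquad F(a)\to F_\infty:=-\sum_{l\le0<i}J_{i,l},
\end{equation}
and all these series converge absolutely. By the same domination, it is enough to prove that $J_{0,-j}=F_\infty\varphi_j(p,q)$ for every $j$, and that $|F_\infty|\le1$.

If $p=q=0$, then $\theta\to0$, so $J_{i,l}=0$ for $i-l\ge2$. Now \eqref{eq:cons} gives $J_{0,0}=-J_{0,-1}=-J_{1,0}=F_\infty$, and both statements follow.

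Let $p,q>0$. Then $c(a+i,a+l+k)/c(a,a+k)\to q^ip^{-l}$. Let $h$ be the potential of $J$ with $h(a)=0$. Following the zigzag from $a$, we see that $c(a,a+k)h(a+i)$ and $c(a,a+k)h(a+l+k)$ have finite limits $\xi_i$ and $\zeta_l$, and that
\[
J_{i,l}=q^ip^{-l}(\zeta_l-\xi_i).
\]
The first two identities in \eqref{eq:cons} now read
\[
\xi_i=(1-p)\sum_{j\ge0}p^j\zeta_{i-j},\qquad \zeta_l=(1-q)\sum_{j\ge0}q^j\xi_{l+j}.
\]
Hence $\xi_i=(1-p)\zeta_i+p\xi_{i-1}$ and $\zeta_i=(1-q)\xi_i+q\zeta_{i+1}$. In terms of $\Delta_i=\zeta_i-\xi_i$, this says
\begin{equation}\label{eq:incr}
\xi_{i+1}-\xi_i=\frac{1-p}p\Delta_{i+1},\qquad\zeta_{i+1}-\zeta_i=\frac{1-q}q\Delta_i .
\end{equation}
Subtracting gives $\Delta_{i+1}=(p/q)\Delta_i$. Therefore
\begin{align*}
J_{i,i-j}&=\Big(\frac qp\Big)^ip^j\Big(\Delta_i-\frac{1-q}q\sum_{t=1}^j\Delta_{i-t}\Big)\\
&=\Delta_0\Big(p^j-(1-q)\sum_{t=1}^jq^{t-1}p^{j-t}\Big)=\frac{\Delta_0\,\varphi_j(p,q)}{(1-p)(1-q)} .
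\end{align*}
Exactly $j$ pairs with $l\le0<i$ have $i-l=j$. So \eqref{eq:phi} gives $F_\infty=\Delta_0/((1-p)(1-q))$, which proves the first statement.

For the second, we may assume $F_\infty>0$, because $-J$ is also a unit current. By \eqref{eq:incr}, both $(\xi_i)$ and $(\zeta_l)$ are strictly increasing. Choose $\lambda\in(\xi_0,\xi_1)$ different from every $\zeta_l$. We have $\zeta_1>\xi_1$, and $\zeta_{-j}<\xi_0$ for any $j$ with $\varphi_j(p,q)<0$. Hence there is $l_0\le0$ such that $\zeta_l<\lambda$ exactly for $l\le l_0$. Apply Lemma~\ref{lem:basic}(a) at the value $\lambda/c(a,a+k)$. By Fatou's lemma,
\[
1\ \ge\sum_{l_0<l\le i\le0}J_{i,l}\ -\sum_{l\le l_0,\ i>0}J_{i,l}.
\]
By the second identity in \eqref{eq:cons}, the right side equals $F_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\sigma_x$ be the point of $[-1,1]$ nearest to $F(\lfloor(n-k)/2\rfloor)$. Under \eqref{H2}, take $\sigma_x=\sgn r$ instead. By Lemmas~\ref{lem:flux} and~\ref{lem:local}, $F(a)=\sigma_x+o(1)$ on $W_{3\eps}$, and the edges with lower end in $W_{3\eps}$ contribute $o(k)$ to $\|J-\sigma_x\widehat I\|$. There are at most $6\eps k+2\eta+2$ other levels in $[A-\eta,B+\eta]$. The edges with lower end at any one of them contribute at most $4$, by Lemma~\ref{lem:basic}(b) and \eqref{eq:phi}. All remaining edges are covered by Lemma~\ref{lem:central}. Since $\eps$ is arbitrary, $\|J-\sigma_x\widehat I\|=o(k)$ uniformly in $x$.

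Now apply Lemma~\ref{lem:walk} with $t=m$. The first two terms have total norm at most $2m\le n/k=o(k)$. Let $\sigma$ be the mean of $\sigma_{X_m}$ conditional on the event in Lemma~\ref{lem:climb}. The complementary event causes an error $O(1)$, since unit currents have norm at most $n$. The theorem follows.
\end{proof}

\section{Asymptotic characterization of the deficit}\label{sec:deficit}

\subsection{Orders up to \texorpdfstring{$n/3$}{n/3}}

\begin{defin}
For $0<\alpha\le1/3$, let $\rho(\alpha)=\min\{|1-i\alpha|: i\text{ odd}\}$, and
\[
\ell(\alpha)=\max_{d\ge0}\int_0^{\rho(\alpha)}g_d\Big(\frac{2\alpha}{1-\alpha+z},\frac{2\alpha}{1-\alpha-z}\Big)\,dz ,
\]
where the maximum is over integers $d$.
\end{defin}

The arguments of $g_d$ are less than $1$ for $0\le z<\rho(\alpha)$, because $\rho(\alpha)\le1-3\alpha$. Observe that $\rho(k/n)=|r|/n$, and that $\ell(\alpha)=0$ exactly when $1/\alpha$ is an odd integer.

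\begin{thm}\label{thm:linear}
Under \eqref{H1},
\[
\Lambda(n,k)=D^k(\maj)+o(k)\le n\,\ell(k/n)+o(k).
\]
If \eqref{H2} also holds, then $\Lambda(n,k)=n\,\ell(k/n)+o(k)$, and every additive game $u\in\monN$ has $D^k(u)=k\,\ell(k/n)+o(k^2/n)$.
\end{thm}

The sign of $\varphi_j(p_a,q_a)$ can depend on $a$. A game might therefore hope to exceed the deficit of the majority game by avoiding cancellations between levels. The next lemma is the reason why it cannot. For a function $f$ on the levels, put $\Phi_j(f)=\sum_{A<a<B}f(a)\varphi_j(p_a,q_a)$.

\begin{lem}\label{lem:sign}
If $f\ge0$, then
\[
\sum_{j\ge0}\Phi_j(f)^+=\sum_{j\ge0}\Phi_j(f)^-=\max_{d\ge0}\sum_{A<a<B}f(a)\,g_d(p_a,q_a).
\]
\end{lem}
\begin{proof}
For $p\ne q$,
\[
\varphi_j(p,q)=\frac{(1-p)(1-q)}{q-p}\big((1-p)p^j-(1-q)q^j\big).
\]
So $\varphi_j(p,q)/\tau^j$ is nonincreasing in $j$ whenever $\tau>0$ lies between $p$ and $q$. By continuity, the same holds when $p=q=\tau$. The harmonic mean of $p_a$ and $q_a$ is $\tau=2k/(n-k)$, which does not depend on $a$. Hence $\Phi_j(f)/\tau^j$ is nonincreasing, and $\Phi_j(f)$ changes sign at most once, from positive to negative. Its sum over all $j$ is $0$, and its sum over $j\le d$ is $\sum_af(a)g_d(p_a,q_a)$.
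\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Put $M=\max_d\sum_{A<a<B}g_d(p_a,q_a)$. With $\alpha=k/n$ and $z=(n-k-2a)/n$, we have $p_a=2\alpha/(1-\alpha+z)$ and $q_a=2\alpha/(1-\alpha-z)$. The values of $z$ form a grid of mesh $2/n$ in $(-\rho(\alpha),\rho(\alpha))$, and $g_d$ is symmetric in its arguments. The functions $g_d$ are Lipschitz on $[0,1/(1+\eps)]^2$ uniformly in $d$, while $p_a$ and $q_a$ change by at most $1/k$ between consecutive levels. The levels outside $W_\eps$ contribute $O(\eps k)$. Comparing sums with integrals and letting $\eps\to0$, we get
\[
M=n\,\ell(k/n)+o(k).
\]
Let $\sigma$ be as in Theorem~\ref{thm:limit}. We show that $\Lambda(n,k)$ and $D^k(\maj)$ both equal $|\sigma|M+o(k)$, and that additive games have deficit $(k/n)(|\sigma|M+o(k))$.

Let $j_0=\lfloor k^{1/3}\rfloor$. The sum $\sum_{j>j_0}|\varphi_j(p_a,q_a)|$ is at most $2$, and tends to $0$ uniformly on each $W_\eps$. Hence
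\begin{equation}\label{eq:tail}
\sum_{A<a<B}\ \sum_{j>j_0}|\varphi_j(p_a,q_a)|=o(k).
\end{equation}
Let $S_0\supset S_1\supset\cdots$ be a uniformly random chain with $|S_j|=k-j$. For $u\in\monN$ we have $0\le f_S\le1$. So Proposition~\ref{prop:formula}, Theorem~\ref{thm:limit} and \eqref{eq:tail} give, uniformly in $u$,
\begin{equation}\label{eq:D}
D^k(u)=\sum_{j<k}\E\Big(\sum_aI(a,a+k-j)f_{S_j}(a)\Big)^-
=\sum_{j\le j_0}\E\big(\sigma\Phi_j(f_{S_j})\big)^-+o(k).
\end{equation}

\emph{The majority game.} Here $f_{S_j}(a)=1$ for $n/2-k+j<a\le n/2$. By \eqref{eq:AB}, this covers all but at most $j+1$ levels in $(A,B)$. Replacing $f_{S_j}$ by $1$ in the last sum of \eqref{eq:D} thus costs $O(j_0^2)=o(k)$. Lemma~\ref{lem:sign} and \eqref{eq:tail} give $D^k(\maj)=|\sigma|M+o(k)$.

\emph{Additive games.} Here $f_{S_j}$ is the constant $u(S_j)\ge0$, whose mean is $(k-j)/n$. The first equality in \eqref{eq:D} becomes
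\[
D^k(u)=\frac kn\sum_{j<k}\Big(1-\frac jk\Big)\Big(\sum_aI(a,a+k-j)\Big)^- .
\]
By Theorem~\ref{thm:limit}, \eqref{eq:tail} and Lemma~\ref{lem:sign}, the sum over $j$ is $|\sigma|M+o(k)$.

\emph{Arbitrary monotone games.} Write $f_S=U_S-V_S$, where $U_S(a)$ and $V_S(a)$ are the averages of $u(T\cup S)$ and $u(T)$ over the $a$-subsets $T$ of $N\setminus S$. Both are nondecreasing in $a$. Fix $A<a<B$ and the chain, and let $T$ be a uniform $a$-subset of $N\setminus S_j$. The set $T\setminus S_0$ has between $a-j$ and $a$ elements, and given its size it is uniform in $N\setminus S_0$. By monotonicity,
\[
V_{S_j}(a)\ge V_{S_0}(a-j),\qquad U_{S_j}(a)\le U_{S_0}(a).
\]
Thus both $f_{S_j}(a)$ and $f_{S_0}(a)$ are at most $U_{S_0}(a)-V_{S_0}(a-j)$. Their difference is bounded by the sum of the two gaps. Taking means,
\[
\E\,|f_{S_j}(a)-f_{S_0}(a)|\le(\bar u_{a+k}-\bar u_{a+k-j})+2(\bar u_a-\bar u_{a-j}).
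\]
Summed over $a$, the right side is at most $3j$. So we may replace every $f_{S_j}$ by $f_{S_0}$ in the last sum of \eqref{eq:D}, at a cost of $O(j_0^2)$. Since $0\le f_{S_0}\le1$ and $g_d\ge0$, Lemma~\ref{lem:sign} gives $D^k(u)\le|\sigma|M+o(k)$.
\end{proof}

\begin{prop}\label{prop:ell}
For $0<\alpha\le1/5$, writing $\rho=\rho(\alpha)$,
\begin{equation}\label{eq:ell}
\ell(\alpha)=\rho-\frac{2\alpha(1-2\alpha)}{1-\alpha}\,\ln\frac{1-\alpha+\rho}{1-\alpha-\rho}.
\end{equation}
The function $\ell$ increases strictly on $[1/9,1/8]$, decreases strictly on $[1/8,1/7]$, and is at most $1/16$ on the rest of $(0,1/3]$. Its maximum is
\[
c_*:=\ell(1/8)=\frac18-\frac3{14}\ln\frac43>\frac1{16}.
\]
\end{prop}
\begin{proof}
Let $p,q$ be the arguments of $g_d$ in the definition of $\ell$. Then
\[
p+q=\frac{4\alpha(1-\alpha)}{(1-\alpha)^2-z^2},\qquad
g_0=\psi(\alpha,z):=\frac{(1-3\alpha)^2-z^2}{(1-\alpha)^2-z^2}=1-\frac{4\alpha(1-2\alpha)}{(1-\alpha)^2-z^2}.
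\]
If $\alpha\le1/5$, then $\rho\le1-5\alpha$. So $z^2\le(1-\alpha)(1-5\alpha)$, which is equivalent to $p+q\le1$. Thus $g_d\le(p+q)^dg_0\le g_0$, and integrating $\psi$ gives \eqref{eq:ell}.

In this range, $\psi$ decreases in each variable. Let $i\ge3$. On $[\frac1{2i},\frac1{2i-1}]$ the function $\rho$ decreases as well, so $\ell$ decreases strictly. On $[\frac1{2i+1},\frac1{2i}]$ we have $\rho=(2i+1)\alpha-1\le\alpha\le1/6$. There $\psi\ge\psi(\frac16,\frac16)=\frac13$ and $\partial_\alpha\psi\ge-6(1-3\alpha)/(1-2\alpha)\ge-6$, so
\[
\ell'(\alpha)\ge\frac{2i+1}3-6\rho>0 .
\]
The local maxima of $\ell$ on $(0,1/5]$ are therefore the points $1/(2i)$, and
\[
\ell\Big(\frac1{2i}\Big)\le\frac1{2i}\,\psi\Big(\frac1{2i},0\Big)=\frac1{2i}\Big(\frac{2i-3}{2i-1}\Big)^2 .
\]
For $i=3,5,6,7$, the right side is $\frac3{50},\frac{49}{810},\frac{27}{484},\frac{121}{2366}$. These are all less than $\frac1{16}$, and so is its value for $i\ge8$. For $i=4$, \eqref{eq:ell} gives $c_*$, and $c_*>\frac1{16}$ because $\ln\frac43<\frac7{24}$.

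If $1/5\le\alpha\le1/3$, then $\rho=\min(5\alpha-1,1-3\alpha)\le1/4$, so it suffices to show that $g_d\le1/4$ for all $d$. Here $w=p+q\in[1,2]$. Hence $g_0\le g_1\le w(1-w/2)^2\le1/4$. For $d\ge2$ and $p<q$,
\[
g_d=\frac{\int_p^q(d+1)t^d\,dt}{\int_p^q(1-t)^{-2}\,dt}\le\max_{0\le t\le1}(d+1)t^d(1-t)^2
=\frac{4(d+1)}{(d+2)^2}\Big(\frac d{d+2}\Big)^d\le\frac34\cdot\frac14 .\qedhere
\]
\end{proof}

\begin{cor}\label{cor:sub}
If \eqref{H1} and \eqref{H2} hold and $k=o(n)$, then $\Lambda(n,k)=|r|+o(k)$.
\end{cor}
\begin{proof}
By \eqref{eq:ell}, $\ell(\alpha)=(1-O(\alpha))\rho(\alpha)$ as $\alpha\to0$. Apply Theorem~\ref{thm:linear}.
\end{proof}

\subsection{Orders above \texorpdfstring{$n/3$}{n/3}}

For $k>n/3$, most edges of $G^k$ join coalitions of sizes near $n/3$ and $2n/3$. The random walk approaches these two levels at a geometric rate, and the deficit is much smaller.

\begin{prop}\label{prop:large}
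We have $\max_{n/3<k\le n}\Lambda(n,k)=o(n)$.
\end{prop}
\begin{proof}
Passing to a subsequence, assume that $k/n\to\alpha\ge1/3$. Put $\beta=\min(\alpha,1/2)$ and
\begin{equation}\label{eq:zt}
z_t=\tfrac13+(-\tfrac12)^{t-1}\big(\beta-\tfrac13\big)\qquad(t\ge1).
\end{equation}
Then $1/4\le z_t\le\beta$ and $z_{t+1}=(1-z_t)/2$. We claim that $\min(X_t,n-X_t)/n\to z_t$ in probability, for each fixed $t$.

By Stirling's formula, if $n'/n\to y>0$, the weights $\binom{n'}s$ with $1\le s\le k$ concentrate at $s/n=\min(\alpha,y/2)+o(1)$. This proves the claim for $t=1$. For the inductive step, we may assume by symmetry that $X_t=a\le n/2$. If $z_t<1/2$, the next step is upward with probability $1-o(1)$, because $\binom as\le(a/(n-a))^s\binom{n-a}s$. Its length is $z_{t+1}n+o(n)$, since $z_{t+1}\le\alpha$. So it ends at distance $z_{t+1}n+o(n)$ from $n$. If $z_t=1/2$, a step in either direction ends at that distance from the nearer of $0$ and $n$. This proves the claim.

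Fix a small $\eps>0$, and let $|x-n/3|\le\eps n$. Join $x$ to $n-x$ by the zigzag with $\lfloor n/3\rfloor$ in place of $k$. The size bound for type classes \cite[Chapter~11]{CT}, with relative entropy bounded by the $\chi^2$-divergence, gives
\[
\frac{n!}{n_1!\,n_2!\,n_3!}\ge\frac{3^n}{(n+1)^3}\exp\Big(-\frac3n\sum_{i=1}^3\Big(n_i-\frac n3\Big)^2\Big)
\]
whenever $n_1+n_2+n_3=n$. So for large $n$, each edge of this zigzag has conductance at least $3^ne^{-7\eps^2n}$. On the other hand, Hoeffding's inequality shows that an edge with lower end $a$, where $|a-n/3|\ge2\eps n$, has conductance at most $3^n\PP(\Bin(n,\frac13)=a)\le3^ne^{-8\eps^2n}$. Parts (b) and (c) of Lemma~\ref{lem:basic} give
\[
\|I_{n-x,x}\|=\|I_{x,n-x}\|\le8\eps n+O(1).
\]
Choose $t$ with $|z_t-1/3|<\eps$. Lemma~\ref{lem:walk} yields $\|I\|\le8\eps n+o(n)$, and Corollary~\ref{cor:upper} concludes the proof.
\end{proof}

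\begin{thm}\label{thm:log}
If $k/n\to\alpha\in(1/3,1/2)$, then both $\Lambda(n,k)$ and $D^k(\maj)$ equal $\frac12\log_2n+O(1)$. The implied constant may depend on $\alpha$.
\end{thm}
\begin{proof}
Let $t_0=\lfloor\frac12\log_2n\rfloor$ and $t_1=\lceil3\log_2n\rceil$. Define a Markov chain by $Z_1=X_1$ and $Z_{t+1}\sim\Bin(n-Z_t,\frac12)$. For $t\ge1$, put $Y_t=Z_t$ if $t$ is odd, and $Y_t=n-Z_t$ if $t$ is even. The step from $Y_t$ to $Y_{t+1}$ has length $s_t=n-Z_t-Z_{t+1}$. It is upward for odd $t$ and downward for even $t$.

\emph{Coupling.} Let $z_t$ be as in \eqref{eq:zt}. Then $z_t\le\alpha<1/2$ for all $t$, and $1/4<z_t\le z_3<\alpha$ for $t\ge2$. Fix $\eps>0$ small in terms of $\alpha$. The recursion for $Z_t$ halves earlier errors. So Stirling's formula and Hoeffding's inequality show that, with probability $1-e^{-\Omega(n)}$,
\[
|Z_t/n-z_t|\le\eps\qquad(1\le t\le t_1+1).
\]
From such a state, the moves of $X$ towards the nearer of $0$ and $n$ have total weight at most $2^{Z_t}$. The other moves have total weight $2^{n-Z_t}(1-e^{-\Omega(n)})$, because $k-(n-Z_t)/2=\Omega(n)$. The transition laws of $X$ and $Y$ thus differ by $e^{-\Omega(n)}$. We can therefore couple them so that, with probability $1-e^{-\Omega(n)}$, we have $X_t=Y_t$ and $Z_t<n/2$ for all $1\le t\le t_1+1$.

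\emph{Mixing.} Given $Z_1$, we may realize $Z_t$ as the number of ones among $n$ independent chains on $\{0,1\}$. Each moves from $1$ to $0$ surely, and from $0$ to $1$ with probability $\frac12$. At time $t$, each is in state $1$ with a probability within $2^{1-t}$ of the stationary value $\frac13$. The joint law of the $n$ states thus has relative entropy at most $\frac92n4^{1-t}$ with respect to the stationary law. By Pinsker's inequality, the law of $(Z_t,Z_{t+1})$ is within $3\sqrt n\,2^{-t}$ in total variation of its stationary version
\[
\pi(a,b)=3^{-n}\frac{n!}{a!\,b!\,(n-a-b)!}.
\]
At odd times, $Y$ crosses $(Z_t,n-Z_{t+1})$ upwards. At even times, it crosses $(Z_{t+1},n-Z_t)$ downwards. Since $\pi$ is symmetric, consecutive steps nearly cancel:
\[
\|K_{t+2}-K_t\|=O(\sqrt n\,2^{-t})\qquad(1\le t<t_1).
\]
Hence $K_{t_1}$ and $K_{t_1+1}$ are both within $O(1)$ of $K_{t_0}$.

Let $\mu$ be the average of the laws of $X_{t_1}$ and $X_{t_1+1}$. It is within $O(n^{-2})$ of a law invariant under $x\mapsto n-x$. By Lemma~\ref{lem:basic}(b), the flow
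\begin{equation}\label{eq:sym}
\sum_x\mu(x)I_{x,n-x}=\frac12\sum_x\big(\mu(x)-\mu(n-x)\big)I_{x,n-x}
\end{equation}
has norm $o(1)$. Averaging Lemma~\ref{lem:walk} over $t=t_1$ and $t=t_1+1$, we obtain
\begin{equation}\label{eq:logflow}
\|I-K_{t_0}-K_{t_0}^\dagger\|=O(1).
\end{equation}

\emph{Upper bound.} The sum $\sum_{a<b}K_{t_0}(a,b)^-$ is at most the expected number of downward steps before time $t_0$, which is $t_0/2+O(1)$. The same bound holds for $K_{t_0}^\dagger$. By \eqref{eq:logflow} and Corollary~\ref{cor:upper}, $\Lambda(n,k)\le t_0+O(1)$.

\emph{Lower bound.} By Proposition~\ref{prop:formula}, the total payoff of the coalitions with $|S|>n/3$ in the majority game is the sum of $I(a,b)$ over $a\le n/2<b$ with $b-a>n/3$. The reflection $\dagger$ preserves the length of an edge, and also the condition $a<n/2<b$. So \eqref{eq:logflow} and the coupling give
\[
\sum_{|S|>n/3}\Psi^k_{\maj}(S)=2\sum_{t=1}^{t_0-1}(-1)^{t+1}\PP(s_t>n/3)+O(1).
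\]
Given $Z_1$, the length $s_t$ counts the chains that are in state $0$ at both times $t$ and $t+1$. It is a sum of $n$ independent indicators, with mean $n/3+(-\frac12)^t(Z_1-n/3)$. Chebyshev's inequality gives $\PP(s_t>n/3)=\one[t\text{ even}]+O(4^t/n)$. The errors add up to $O(1)$, so the total payoff is $-t_0+O(1)$. Hence $D^k(\maj)\ge t_0-O(1)$.
\end{proof}

\begin{rmk}\label{rmk:top}
If $k/n\to\alpha>1/2$, the law of $X_1$ is exponentially close to $\Bin(n,\frac12)$, and $K_1(a,b)\ge0$ for $a<b$. Lemma~\ref{lem:walk}, the identity \eqref{eq:sym} and Corollary~\ref{cor:upper} then give $\Lambda(n,k)=e^{-\Omega(n)}$.
\end{rmk}

\subsection{The worst order}

We can now prove \eqref{eq:main}.

\begin{thm}\label{thm:main}
With $c_*=\frac18-\frac3{14}\ln\frac43$, we have
\[
\max_{1\le k\le n}\Lambda(n,k)=(c_*+o(1))\,n .
\]
If $\Lambda(n,k)=(c_*+o(1))n$, then $k/n\to1/8$. For $k=\lfloor n/8+n^{2/3}\rfloor$, the majority game has deficit $(c_*+o(1))n$.
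\end{thm}
\begin{proof}
Orders $k\le n^{2/3}$ have $\Lambda(n,k)=o(n)$ by Corollary~\ref{cor:upper}, and so do orders $k>n/3$ by Proposition~\ref{prop:large}. Any sequence of orders in between satisfies \eqref{H1}, so $\Lambda(n,k)\le n\,\ell(k/n)+o(n)$ by Theorem~\ref{thm:linear}. Proposition~\ref{prop:ell} gives the upper bound and the second statement.

For $k=\lfloor n/8+n^{2/3}\rfloor$ and large $n$, we have $m=3$, $r=n-7k$ and $k-|r|=8k-n\sim8n^{2/3}$. So \eqref{H2} holds. Theorem~\ref{thm:linear} and the continuity of \eqref{eq:ell} give $D^k(\maj)=(c_*+o(1))n$.
\end{proof}

\subsection{Examples}

\begin{ex}
Take $n=5$ and $k=3$. Substitution shows that $I$ has potential
\[
\big(h(0),\dots,h(5)\big)=\tfrac1{6060}(-245,\,-13,\,1,\,-1,\,13,\,245).
\]
The current between levels $2$ and $3$ runs backwards. In the majority game, each single player receives $-\frac1{505}$, each pair $\frac6{505}$ and each triple $\frac{45}{505}$. The deficit is $\frac1{101}$.
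\end{ex}

\begin{ex}
Take $k_\pm=\lfloor n/8\pm n^{2/3}\rfloor$. Both sequences satisfy \eqref{H1} and \eqref{H2}, with $r>0$ for $k_+$ and $r<0$ for $k_-$. By Theorem~\ref{thm:limit}, in the majority game the coalitions of the largest admitted size receive in total $(c_*+o(1))n$ at order $k_+$, and $-(c_*+o(1))n$ at order $k_-$. A relative change of $o(1)$ in the order thus reverses the direction of the transfers.
\end{ex}

\begin{ex}
The additive game $u(S)=|S|/n$ involves no interaction between players. Nevertheless, Theorem~\ref{thm:linear} gives it a deficit $(c_*/8+o(1))n$ at the orders $k_\pm$. More generally, its deficit is of order $n$ whenever $n/k$ tends to a non-integer larger than $3$. A probabilistic generalized value \cite{MKF,MV} is a combination of the marginal contributions of $S$ with weights adding up to one, so it gives $u(S)$ to $S$ in an additive game. At these orders and for large $n$, no positive rescaling turns $\Psi^k$ into such a value, even if the factor depends on $S$ and the weights may be negative. For $k=n$, the factor $2^{n-1}$ does so, by Theorem~\ref{thm:known}.
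\end{ex}

\begin{ex}
Take $k=t^4$ and $n=2t^5+t^3$, with $t\to\infty$. Then $|r|=t^4-t^3$, and Corollary~\ref{cor:sub} gives $\Lambda(n,k)=(1-o(1))k$. So the coefficient of $k$ in the general bound $\Lambda(n,k)\le k-1$ cannot be lowered.
\end{ex}

\section{Conclusions}

We measured how far the Hodge game maps between the Shapley value and SHoGa can be from nonnegative sharing rules. Over all orders and all monotone games of worth one, the worst deficit is $(c_*+o(1))n$. When $k/n$ tends to a limit $\alpha>0$, three regimes appear. The worst deficit is linear for $\alpha<1/3$ with $1/\alpha$ not an integer, logarithmic for $1/3<\alpha<1/2$, and exponentially small for $\alpha>1/2$. Hence the description of the two extreme orders by nonnegative weights on marginal contributions does not extend to the whole family, even approximately.

Some narrow ranges of orders are covered here only by upper bounds, which suffice for Theorem~\ref{thm:main}. For $k=O(\sqrt{n\ln n})$, we proved only $\Lambda(n,k)\le k-1$. When $n$ is within $O(\sqrt{n\ln n})$ of an even multiple of $k$, we did not compute the factor $\sigma$ in Theorem~\ref{thm:limit}. When $n/k$ tends to $2$ or to an odd integer at least $3$, we proved only that the deficit is $o(n)$.

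\end{document}
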